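# Compressive Embedding Gives an Additive Approximation Scheme for Sammon and Kamada–Kawai Layouts of Every Finite Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive embedding lays out a small random sketch of a dataset and spreads the result to all $N$ points. We prove that a version of this scheme is near-optimal for Sammon stress, Kamada–Kawai stress and the weighted stresses between them, whenever the input distances form a metric. The sketch size depends only on the accuracy $\varepsilon$, and not on $N$, the target dimension or the aspect ratio. With probability $1-\varepsilon$, every layout of the sketch can be turned into a layout of all points whose expected normalized stress is larger by at most $\varepsilon$. Optimizing over the sketch gives a randomized algorithm that comes within an additive $\varepsilon$ of the global optimum in $O_\varepsilon(N^2)$ real operations, and order $N^2$ is necessary. The sketch size is exponential, and the running time doubly exponential, in a power of $1/\varepsilon$. The earlier scheme for Kamada–Kawai stress took time exponential in the aspect ratio. Our main tool is an energy inequality for convex hull diffusion that holds on every finite metric space.

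## 1 Introduction

A common way to visualize data is to place the points so that their distances in the picture match the given ones. Sammon mapping [2] and the Kamada–Kawai method [3] do this by minimizing a weighted sum of squared errors, called the stress. Both give the largest weights to the closest pairs, and both objectives are non-convex.

On large datasets it is natural to lay out a sample and interpolate the rest [7]. Paratte, Perraudin and Vandergheynst [1] developed this into a general framework, *compressive embedding*. Their most successful interpolation, *convex hull diffusion*, places each point at a kernel-weighted average of known positions. It gave good pictures even with Sammon mapping, which they could not run on the full data. Their theorems concern the kernel energy captured by the sample. They do not bound the quality of the final layout.

Guarantees for these objectives are scarce even without sampling. Demaine et al. [4] proved that minimizing Kamada–Kawai stress is NP-hard. In fixed dimension they reach $\mathrm{OPT}+\varepsilon$ in time $N^2 2^{\mathrm{poly}(\Delta/\varepsilon)}$, where the aspect ratio $\Delta$ is the largest distance divided by the smallest. Bakshi et al. [5] reach $O(\log\Delta)\,\mathrm{OPT}^{\Omega(1)}+\varepsilon$ in time $N^{O(1)}2^{\mathrm{poly}(\log\Delta/\varepsilon)}$, and allow non-metric inputs. Already for $N$ points in the plane, $\Delta$ is at least of order $\sqrt N$. An additive scheme is known for unweighted stress [6], which has no singular weights. We know of no earlier polynomial-time scheme for planar Sammon or Kamada–Kawai layouts of general metrics.

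Sampling is well understood when every pair has a bounded cost [8–12]. Stress does not have this property, since one very close pair can cost more than all the others together. Ordinary data show the same effect. For $N$ equally spaced points of $[0,1]$, a jump of height $h$ between the two halves has Kamada–Kawai energy of order $h^2\log N$. A sketch of constant size sees almost none of the scales responsible.

In this work we show that the triangle inequality makes these unseen scales harmless. Their cost can always be removed afterwards, by merging nearby points at random and applying one calibrated convex hull diffusion.

**Contributions.** For metric inputs and weights $d^{-\alpha}$ with $1\le\alpha\le2$, we prove:

- an extension theorem from sketches of size $2^{\mathrm{poly}(1/\varepsilon)}$, with additive loss $\varepsilon$, whatever method lays out the sketch;
- a randomized additive approximation scheme in every dimension, with running time linear in the size of the distance matrix, and a matching lower bound in $N$;
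- an energy inequality for convex hull diffusion that needs no manifold or doubling assumption.

**Organization.** Section 2 fixes notation. Section 3 gives the sampling scheme and the main theorems. Section 4 studies the diffusion, Section 5 describes the algorithm, and Section 6 lists open questions. The remaining proofs are in the appendix.

## 2 Background

**Metric data.** Let $V$ be a set of $N\ge2$ points with a metric $d$, for example a weighted graph with its shortest-path distance. We write $B(a,s)$ for a closed ball and $\mu$ for the uniform probability on $V$. Averages over points and over pairs are
$$\operatorname{avg}_a f_a=\frac1N\sum_a f_a,\qquad \langle f\rangle=\frac1{N^2}\sum_{a\ne b}f_{ab}.$$
A *layout* is a map $x:V\to\mathbb R^k$, and $x_{ab}=\|x_a-x_b\|_2$.

**Stress.** Fix $\alpha\in[1,2]$ and put $\beta=2-\alpha$. Let $w_{ab}=d_{ab}^\beta$ for $a\ne b$, and $w_{aa}=0$. Then $w$ is also a metric. The stress is
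$$S(x)=\Big\langle\frac{(d_{ab}-x_{ab})^2}{d_{ab}^\alpha}\Big\rangle=\langle w\rangle-2\langle x_{ab}d_{ab}^{1-\alpha}\rangle+Q(x),\qquad Q(x)=\langle x_{ab}^2d_{ab}^{-\alpha}\rangle. \tag{1}$$
Sammon stress is $\alpha=1$ and Kamada–Kawai stress is $\alpha=2$. The *energy* $Q$ is a multiple of the Laplacian form of the complete graph with weights $d_{ab}^{-\alpha}$.

We choose the unit of length so that $\langle w\rangle=1-1/N$, which is automatic when $\alpha=2$. Then $S$ is the usual normalized stress multiplied by $1-1/N$. A constant layout has stress below $1$. The minimum of $S$ over layouts in $\mathbb R^k$ is denoted $\mathrm{OPT}$.

**Additional notation.** The letter $C$ denotes absolute constants. These, and the polynomials written $\mathrm{poly}$, do not depend on $V,d,\alpha$ or $k$. Running times count exact operations on real numbers, including powers and random draws.

## 3 Random sampling on metric data

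### 3.1 Sampling scheme

Define
$$g_a=\frac12+\frac{\sum_b w_{ab}}{2(N-1)},\qquad p_a=\frac{g_a}N .$$
Then $p$ is a probability vector, and it is uniform when $\alpha=2$. Averaging the triangle inequality for $w$ over the third point, and using $g\ge1/2$, gives
$$w_{ab}\le 2g_a+2g_b-2\le4g_ag_b. \tag{2}$$

The *sketch* $\Omega=(\omega_1,\dots,\omega_M)$ consists of independent draws from $p$. Let $\hat p$ be its empirical distribution and let $\nu_a=\hat p_a/g_a$, so that $\mathbb E\nu=\mu$. For a layout $y$ of the sampled points, set
$$\langle f\rangle_\Omega=\sum_{a\ne b}\nu_a\nu_bf_{ab},\qquad S_\Omega(y)=\big\langle w_{ab}(1-y_{ab}/d_{ab})^2\big\rangle_\Omega .$$
For fixed $f$ we have $\mathbb E\langle f\rangle_\Omega=(1-1/M)\langle f\rangle$. By (2), $\langle w\rangle_\Omega\le4$. The minimum of $S_\Omega$ is denoted $\mathrm{OPT}_\Omega$.

### 3.2 Embedding theorems

All three theorems hold for every finite metric space, every $\alpha\in[1,2]$, every $k\ge1$ and every $\varepsilon\in(0,1/2)$.

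**Theorem 1.** *There is a sketch size $M=2^{\mathrm{poly}(1/\varepsilon)}$ for which the following holds with probability at least $1-\varepsilon$ over $\Omega$. For every layout $y$ of the sketch in $\mathbb R^k$, Algorithm 1 returns a random layout $x$ of $V$ in $\mathbb R^k$ with*
$$\mathbb E\,S(x)\le S_\Omega(y)+\varepsilon .$$
*Given $y$, the algorithm uses $2^{\mathrm{poly}(1/\varepsilon)}(N^2+k)$ operations.*

The good event does not depend on $y$, so any method may be used on the sketch. The output has $O(1/\varepsilon)$ nonzero coordinates per point, and only these are written. It need not agree with $y$ at the sampled points.

**Theorem 2.** *For the same $M$, we have $\mathbb E\,|\mathrm{OPT}_\Omega-\mathrm{OPT}|\le4\varepsilon$.*

In particular, the optimal Kamada–Kawai stress of any metric can be estimated from the distances among a constant number of uniformly random points.

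**Theorem 3.** *A randomized algorithm finds, with probability at least $9/10$, a layout in $\mathbb R^k$ of stress at most $\mathrm{OPT}+\varepsilon$. The number of operations is*
$$2^{\mathrm{poly}(1/\varepsilon)}N^2+2^{2^{\mathrm{poly}(1/\varepsilon)}}.$$

**Optimality.** Neither the quadratic running time nor the metric assumption can be removed.

**Theorem 4.** *Fix $\alpha\in[1,2]$ and $k\ge1$, and let $N$ be large.*

1. *An algorithm that reaches stress $\mathrm{OPT}+1/10$ with probability $2/3$ on every $N$-point metric must read more than $\frac1{12}\binom N2$ distances in the worst case.*
2. *There are positive symmetric dissimilarities, violating the triangle inequality, with $\mathrm{OPT}=1-o(1)$ and $\mathbb E\,\mathrm{OPT}_\Omega\le1/3+o(1)$ whenever $M=o(\sqrt N)$.*

## 4 Convex hull diffusion

As in [1], we average positions with a row-normalized kernel. Our kernel is an inverse power of the distance, as in Shepard interpolation [13]. Its bandwidth is calibrated at each point, in the spirit of [14]. Throughout this section, $r:V\to(0,\infty)$ is any $1$-Lipschitz function.

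### 4.1 Calibrated bandwidths

For $t>0$ let
$$H(a,t)=\big(\operatorname{avg}_b(d_{ab}+t)^{-\alpha}\big)^{-1/\alpha}.$$
The term $b=a$ is included, so $H(a,\cdot)$ increases continuously from $0$ to $\infty$.

**Lemma 1.** *For each $n\ge1$ one can compute in $O(N^2)$ operations a positive $2$-Lipschitz function $t_n$ such that*
$$4^{-n}r_a\le H(a,t_n(a))\le2\cdot4^{-n}r_a. \tag{3}$$
*These functions satisfy $t_n\ge2t_{n+1}$.*

*Proof.* Jensen's inequality gives $\partial_tH\ge1$. The triangle inequality gives $H(b,t+d_{ab})\ge H(a,t)$. Let $t^*(a)$ solve $H(a,t)=4^{-n}r_a$. Then
$$H(b,t^*(a)+2d_{ab})\ge4^{-n}r_a+d_{ab}\ge4^{-n}r_b,$$
so $t^*$ is $2$-Lipschitz.

Let $\tilde t(a)$ solve $\operatorname{avg}_b\max(d_{ab},t)^{-\alpha}=(4^n/r_a)^\alpha$. Between consecutive distances the left side is affine in $t^{-\alpha}$, so repeated median selection finds $\tilde t(a)$ in $O(N)$ operations. Since $\max(d,t)\le d+t\le2\max(d,t)$, the function $\tilde t$ satisfies (3). The $2$-Lipschitz function $t_n(a)=\min_b(\tilde t(b)+2d_{ab})$ lies between $t^*$ and $\tilde t$, so it also satisfies (3).

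Finally, $H(a,2t_{n+1}(a))\le2H(a,t_{n+1}(a))\le4^{-n}r_a\le H(a,t_n(a))$. ∎

Define
$$K_n(a,b)=(d_{ab}+t_n(a))^{-\alpha},\qquad D_n(a)=\operatorname{avg}_bK_n(a,b),$$
$$(A_nx)_a=\frac{\operatorname{avg}_bK_n(a,b)\,x_b}{D_n(a)},\qquad Q_n(x)=\langle K_n(a,b)\,x_{ab}^2\rangle .$$
By (3), $D_n(a)\le16^nr_a^{-\alpha}$. The degrees in $Q_n$ are therefore bounded at the scale $r_a$, while those in $Q$ can be arbitrarily large.

### 4.2 The energy inequality

The next theorem says that a small diffusion brings the true energy down to the regularized one.

**Theorem 5.** *There is an absolute integer $C_0$ with the following property. Let $\eta\in(0,1)$, $n_0=\lceil\log_2(2/\eta)\rceil$ and $n_1=C_0n_0$. For every layout $x$ there is $n\in[n_0,n_1]$ such that*
$$Q(A_nx)\le(1+\eta)\,Q_{n_1}(x),\qquad \operatorname{avg}_a r_a^{-\alpha}\|(A_nx)_a-x_a\|^2\le\eta^2Q_{n_1}(x).$$

*Proof.* Put $K_0=0$, and write $Q_m=Q_m(x)$ with $Q_0=0$. The kernels increase with $m$. Define
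$$G_n=\sum_{m=1}^n2^{m-n}(Q_m-Q_{m-1}).$$
We first show that, for an absolute constant $C_1$ and all $n\ge1$,
$$Q(A_nx)\le Q_n+C_1G_n. \tag{4}$$
Fix $n$. Write $y=A_nx$, $t_a=t_n(a)$ and $h_a=\operatorname{avg}_bK_n(a,b)x_{ab}/D_n(a)$, so that $\|y_a-x_a\|\le h_a$.

*Mean deviation.* Let $e_m(a)=\operatorname{avg}_b(K_m-K_{m-1})(a,b)\,x_{ab}^2$. Splitting $K_n$ into its increments and applying Cauchy–Schwarz gives
$$D_n(a)h_a\le\sum_{m\le n}\sqrt{D_m(a)e_m(a)}.$$
By (3), $\sqrt{D_m/D_n}\le2\cdot2^{m-n}$. A second application of Cauchy–Schwarz yields
$$\operatorname{avg}_aD_n(a)h_a^2\le8G_n. \tag{5}$$

*Pairs with $d_{ab}\le t_a/10$.* For every $j$, the numbers $d_{bj}+t_b$ and $d_{aj}+t_a$ differ by at most $3d_{ab}$. Their ratio is thus within $3d_{ab}/t_a\le0.3$ of $1$. Consequently, corresponding entries of rows $b$ and $a$ of $A_n$ have ratio $1+O(d_{ab}/t_a)$. Both rows sum to one, so we may subtract $x_a$ from all positions, and we get $y_{ab}\le Cd_{ab}h_a/t_a$. Since $\alpha\le2$,
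$$y_{ab}^2d_{ab}^{-\alpha}\le Ch_a^2t_a^{-\alpha}\le Ch_a^2K_n(a,b).$$
By (5), these pairs contribute at most $CG_n$ to $Q(y)$.

*Pairs with $d_{ab}>t_a/10$.* Here $t_b\le12d_{ab}$, so $d_{ab}^{-\alpha}\le C\min(K_n(a,b),K_n(b,a))$. From $y_{ab}\le x_{ab}+h_a+h_b$ we get
$$\frac{y_{ab}^2}{d_{ab}^\alpha}\le\frac{x_{ab}^2}{d_{ab}^\alpha}+CK_n(a,b)(x_{ab}h_a+h_a^2)+CK_n(b,a)(x_{ab}h_b+h_b^2).$$
By the definition of $h$ and (5), the last two terms average to at most $CG_n$. For the first term, Lemma 1 gives
$$d_{ab}^{-\alpha}-K_n(a,b)\le\alpha t_ad_{ab}^{-\alpha-1}\le C\big[(d_{ab}+t_a)^{-\alpha}-(d_{ab}+2t_a)^{-\alpha}\big]\le C(K_n-K_{n-1})(a,b).$$
It therefore contributes at most $Q_n+C(Q_n-Q_{n-1})$. This proves (4).

*Choice of $n$.* We use a discrete form of Widman's hole-filling argument [15]. Put $P_n=Q_{n_1}-Q_n+G_n/2$. Since $G_n=G_{n-1}/2+Q_n-Q_{n-1}$,
$$P_{n-1}-P_n=G_n/2,\qquad P_0=Q_{n_1}.$$
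If $C_1G_n\le Q_{n_1}-Q_n$ for some $n\in[n_0,n_1]$, then (4) gives $Q(A_nx)\le Q_{n_1}$. Otherwise $P_n\le(C_1+\frac12)G_n$ throughout this range, and so $P_{n-1}\ge(1+\frac1{2C_1+1})P_n$. Hence
$$G_{n_1}=2P_{n_1}\le2\Big(1+\frac1{2C_1+1}\Big)^{n_0-n_1}Q_{n_1}\le\frac{\eta}{C_1}Q_{n_1}$$
when $C_0$ is large, and $n=n_1$ satisfies the first claim.

The second claim holds for every $n\in[n_0,n_1]$. Indeed, $r_a^{-\alpha}\le2\cdot4^{-n}D_n(a)\le\eta^2D_n(a)$ by (3), and $\operatorname{avg}_aD_n(a)h_a^2\le Q_n$ by Cauchy–Schwarz. ∎

## 5 Compressive embedding

Theorem 5 reduces the energy to one with bounded degrees. Sampling needs more, namely bounded individual weights. The algorithm therefore first minimizes a surrogate with bounded weights and then repairs the result.

**Parameters.** Let $\gamma$ be a sufficiently small absolute multiple of $\varepsilon$, and let $\delta=\gamma^3$. Take $n_0,n_1$ from Theorem 5 with $\eta=\gamma\delta$. Set
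$$D=16^{n_1},\quad\Lambda=\delta^{-7},\quad J=\lceil\Lambda^2D/\gamma\rceil,\quad\kappa=J^{-4},\quad\sigma=\kappa^{J+1},$$
$$\theta=\gamma\delta\sigma^2/\Lambda,\qquad\Gamma=64\Lambda^2/\sigma^2,\qquad T=\lceil\Gamma/\gamma\rceil .$$
Then $\sigma\le\kappa\le\delta$. The numbers $D,\Lambda,J$ and $\log(1/\sigma)$ are at most $\mathrm{poly}(1/\varepsilon)$.

**Local radius and centers.** Let $r_a$ be the larger of two numbers: the distance from $a$ to its $\lceil\delta N\rceil$-th nearest other point, and $\delta^{1/\beta}$ (read as $0$ if $\beta=0$). The function $r$ is positive and $1$-Lipschitz, and $r_a^\beta\ge\delta$. The ball $B_a=B(a,r_a)$ has $\mu(B_a)\ge\delta$.

We select centers as in the density nets of [16]. Scan the points by increasing $r_a$, and keep $a$ if $d_{ac}>r_a+r_c$ for all centers $c$ kept so far. The balls of the centers are disjoint, so there are at most $1/\delta$ centers. Every point has a center $c(a)$ with $r_{c(a)}\le r_a$ and $d_{a,c(a)}\le2r_a$.

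**Surrogate.** Define
$$f_{ab}(x)=w_{ab}+\frac{x_{ab}^2}{(d_{ab}+\sigma r_a)^\alpha}-2\lambda_{ab}x_{ab},\qquad\lambda_{ab}=(d_{ab}+\delta r_a)^{1-\alpha}.$$
Let $F_\Omega=\langle f\rangle_\Omega$, and write
$$F(x)=\langle f(x)\rangle=\langle w\rangle+Q^\sigma(x)-2L(x),$$
where $Q^\sigma$ is the average of the quadratic term and $L(x)=\langle\lambda_{ab}x_{ab}\rangle$.

> **Algorithm 1.** Input: the metric, the sketch, and a layout $y$ of the sketch.
> 1. Reduce the dimension to at most $k_0=\lceil1/\gamma\rceil$.
> 2. Encode $y$ by a frame and by labels from a finite set.
> 3. Label all points in $T$ greedy rounds, obtaining a layout $x$.
> 4. Merge small random cells, obtaining $x'$.
> 5. Return the best of the layouts $A_nx'$, $n_0\le n\le n_1$, and the constant layout.

The steps are as follows.

1. If $S_\Omega(y)>1$, return the constant layout. If $k>k_0$, multiply $y$ by a $k_0\times k$ matrix of independent $\mathcal N(0,1/k_0)$ entries and repeat this test. From here on, $k\le k_0$.

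2. Fix a rooted minimum spanning tree on the centers. A *frame* assigns a vector $u_e$ to each tree edge $e=(c,c')$. It determines center positions by $\zeta_{\rm root}=0$ and $\zeta_{c'}-\zeta_c=d_{cc'}u_e$. A point with *label* $u_a$ is placed at
$$x_a=\zeta_{c(a)}+r_au_a. \tag{6}$$
All these vectors are taken from the set $Y$ of points of $(\theta/\sqrt k)\mathbb Z^k$ with norm at most $2\delta^{-5}$. Its size is $q=2^{\mathrm{poly}(1/\varepsilon)}$. Lemma 3 computes a frame and sketch labels from $y$.

3. Keep the frame fixed. For two labeled points placed by (6), let
$$\ell\big((a,u),(b,u')\big)=\frac{f_{ab}+f_{ba}}{2g_ag_b},$$
with $\ell=0$ if $a=b$. For a probability measure $\rho$ on $V\times Y$, put $U_\rho(a,u)=\int\ell((a,u),\cdot)\,d\rho$. Let $\rho_0$ be the empirical measure of the labeled sketch. In round $\tau=0,\dots,T-1$, give each $a\in V$ a label minimizing $U_{\rho_\tau}(a,\cdot)$. Let $\rho^+_\tau$ be the law of a point drawn from $p$ together with this label, and set
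$$\rho_{\tau+1}=\rho_\tau+(\rho_\tau^+-\rho_0)/T .$$
At the end, each point independently keeps its label from a uniformly random round.

4. Draw $j$ uniformly from $\{1,\dots,J\}$ and put $s=\kappa^j$. Draw $R$ uniformly from $[\gamma s,2\gamma s]$, and order $V$ at random. Assign each $a$ to the first point of $B(a,Rr_a)$. Points with the same assignment form a *cell*. This is the partition of Calinescu, Karloff and Rabani [17] with a variable radius. Independently in each cell, choose a uniformly random member, and let $\pi(a)$ be the member chosen in the cell of $a$. Set $x'_a=x_{\pi(a)}$.

5. Compute the diffusions of Section 4 with the radius $r$, and compare their true stresses.

## 6 Conclusion

For metric data and the stresses (1), a sketch of constant size determines the optimum up to an additive error, and any layout of it can be carried over to all points with little loss. Unlike the procedure of [1], ours reads the whole distance matrix, which Theorem 4 shows to be necessary up to a constant factor.

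The dependence on $\varepsilon$ is far too large for practical use. The exponential sketch size comes from the choice of scale in step 4, while the diffusion costs only polynomial factors. We leave open whether $\mathrm{poly}(1/\varepsilon)$ samples suffice. Our results do not cover t-SNE or LargeVis.

## Appendix A. Proofs

### Important lemmas

**Lemma 2.** *The local radius satisfies*
$$r_a^\beta\le6g_a,\qquad g_a\le2\delta^{-2}r_a^\beta,\qquad(d_{ab}+r_a)^\beta\le16g_ag_b,\qquad\langle r_a^\beta\mathbf 1_{d_{ab}<r_a}\rangle\le7\delta. \tag{7}$$
*If all frame vectors and labels have norm at most $A$, the layout (6) satisfies*
$$x_{ab}\le(6A/\delta)(d_{ab}+r_a). \tag{8}$$
*In particular, for vectors in $Y$ we have $x_{ab}\le\Lambda(d_{ab}+r_a)$ and $|\ell|\le\Gamma$.*

*Proof.* If $r_a=\delta^{1/\beta}$, then $r_a^\beta=\delta$. Otherwise at least $N/3$ points are at distance at least $r_a$ from $a$, so $r_a^\beta\le3\operatorname{avg}_bw_{ab}\le6g_a$. In this second case, fewer than $\delta N$ other points are at distance less than $r_a$. These facts give the first and fourth bounds, and the third follows with (2).

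For the second bound, average $w_{ab}\le r_a^\beta+w_{cb}$ over $b\in V$ and $c\in B_a$. This gives $g_a\le\frac12+r_a^\beta+1/\delta$, and we use $r_a^\beta\ge\delta$.

In a minimum spanning tree, every edge on the path from $c$ to $c'$ has length at most $d_{cc'}$. Hence $\zeta$ is $(A/\delta)$-Lipschitz, and
$$x_{ab}\le(A/\delta)(d_{ab}+2r_a+2r_b)+A(r_a+r_b).$$
With $r_b\le r_a+d_{ab}$ this gives (8). For vectors in $Y$ it follows that $|f_{ab}|\le4\Lambda^2\sigma^{-2}(d_{ab}+r_a)^\beta\le\Gamma g_ag_b$. ∎

The next lemma carries out step 2.

**Lemma 3.** *Suppose that*
$$\nu(B_c)\ge\delta/2\ \text{ for every center }c,\qquad\langle w_{ab}\mathbf 1_{d_{ab}<r_a}\rangle_\Omega\le\gamma^2. \tag{9}$$
*Given $y$ in dimension $k\le k_0$ with $S_\Omega(y)\le1$, one can compute a frame and sketch labels in $Y$ with $F_\Omega\le S_\Omega(y)+C\gamma$. This takes $\mathrm{poly}(M/\gamma)$ operations.*

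*Proof.* Let $e_a=\sum_{b\ne a}\nu_by_{ab}^2d_{ab}^{-\alpha}$. Since $\langle w\rangle_\Omega\le4$, Minkowski's inequality gives $\sum_a\nu_ae_a\le9$.

*A Lipschitz approximation.* Let $\zeta_c$ be the $\nu$-mean of $y$ on $B_c$. For distinct centers and $a\in B_c$, $b\in B_{c'}$, we have $d_{ab}\le2d_{cc'}$ and $d_{cc'}^\beta\ge\delta$. Thus $d_{ab}^\alpha\le4d_{cc'}^2/\delta$. Also, every point of $B_{c(a)}$ is within $3r_a$ of $a$. Jensen's inequality now gives
$$\|\zeta_c-\zeta_{c'}\|^2\le144\,\delta^{-3}d_{cc'}^2,\qquad\|y_a-\zeta_{c(a)}\|^2\le18\,\delta^{-1}r_a^\alpha e_a .$$
Extend $\zeta$ coordinate by coordinate with McShane's formula $z_a=\min_c(\zeta_c+12\delta^{-3/2}d_{ac})$. The map $z$ is Lipschitz with constant $\Lambda_0=12\delta^{-2}$, since $k\le1/\delta$. Put $v=y-z$ and $m_a=\|v_a\|/r_a$. Then $m_a\le2\Lambda_0+(18\delta^{-1}r_a^{-\beta}e_a)^{1/2}$, so (7) gives
$$\sum_a\hat p_am_a^2\le C\delta^{-4}. \tag{10}$$

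*Clipping.* Let $A=\delta^{-5}$. Let $v'_a$ be the projection of $v_a$ onto the ball of radius $Ar_a$ about the origin, and put $y'=z+v'$. Let $\chi_a$ be the indicator of $m_a>A$. By (10), $\sum_a\hat p_a\chi_a\le C\delta^6$.

Suppose $r_a\le r_b$. If $\chi_a=0$, then $v'_a$ and $v'_b$ are projections onto the same ball, of radius $Ar_b$, so their distance has not increased. If $\chi_a=1$, project both vectors onto the ball of radius $Ar_a$. This projection of $v_b$ differs from $v'_b$ by
$$\big(\min(m_b,A)r_b-Ar_a\big)_+\le m_b(r_b-r_a)\le m_bd_{ab}.$$
Hence every pair satisfies $y'_{ab}\le y_{ab}+(2\Lambda_0+\chi_am_b+\chi_bm_a)d_{ab}$. Pairs with $\chi_a=\chi_b=0$ are unchanged. Therefore
$$\Big|1-\frac{y'_{ab}}{d_{ab}}\Big|\le\Big|1-\frac{y_{ab}}{d_{ab}}\Big|+\chi_a(1+2\Lambda_0+m_b)+\chi_b(1+2\Lambda_0+m_a).$$
By (2), $\nu_a\nu_bw_{ab}\le4\hat p_a\hat p_b$. Minkowski's inequality and (10) give $S_\Omega(y')^{1/2}\le S_\Omega(y)^{1/2}+C\delta$.

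*Passing to the surrogate.* Regularization only decreases the quadratic term. For the linear term,
$$d_{ab}^{1-\alpha}-\lambda_{ab}\le d_{ab}^{1-\alpha}\frac{\delta r_a}{d_{ab}+\delta r_a}\le d_{ab}^{1-\alpha}\big(\delta+\mathbf 1_{d_{ab}<r_a}\big).$$
Since $\langle (y'_{ab})^2d_{ab}^{-\alpha}\rangle_\Omega\le C$, Cauchy–Schwarz and (9) give $F_\Omega(y')\le S_\Omega(y')+C\gamma$.

*Rounding.* After a translation, $y'$ has the form (6) with vectors of norm at most $A+2\Lambda_0\le2\delta^{-5}$. Round their coordinates towards zero to land in $Y$. Each vector moves by at most $\theta$. Since (6) is linear in these vectors, (8) shows that each distance changes by at most $(6\theta/\delta)(d_{ab}+r_a)$. Thus $f_{ab}$ changes by at most $C\Lambda\theta\delta^{-1}\sigma^{-2}g_ag_b=C\gamma g_ag_b$. Finally, $\langle g_ag_b\rangle_\Omega\le1$. ∎

Step 3 concerns a bounded loss. Its analysis is a variant of the sampling and greedy arguments for dense constraint problems [8–10], and we do not optimize the sample size.

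**Lemma 4.** *For some $M=2^{\mathrm{poly}(1/\varepsilon)}$ and all larger $M$, the following holds with probability at least $1-\gamma$ over $\Omega$. For every frame and all sketch labels in $Y$, step 3 returns $x$ with $\mathbb E F(x)\le F_\Omega+6\gamma$.*

*Proof.* Put $\varphi_\rho(a)=\min_uU_\rho(a,u)$. Consider the measures
$$\rho=(1-\tau/T)\rho'+(\tau/T)\rho'',\qquad 0\le\tau<T,$$
where $\rho'$ is the empirical measure of any labeling of the sketch and $\rho''$ has first marginal $p$. Let $Z$ be the supremum of $|\sum_a(p_a-\hat p_a)\varphi_\rho(a)|$ over these measures and all frames.

*The rounds.* Let $\Phi(\rho)=\iint\ell\,d\rho\,d\rho$, so that $\Phi(\rho_0)=F_\Omega$. Each $\rho_\tau$ with $\tau<T$ is of the form above. Moreover,
$$\int U_{\rho_\tau}\,d\rho_\tau^+=\sum_ap_a\varphi_{\rho_\tau}(a),\qquad\int U_{\rho_\tau}\,d\rho_0\ge\sum_a\hat p_a\varphi_{\rho_\tau}(a).$$
Expanding the quadratic form gives $\Phi(\rho_{\tau+1})-\Phi(\rho_\tau)\le2Z/T+4\Gamma/T^2$. The measure $\rho_T$ is the average of the $\rho_\tau^+$. Since the points choose their rounds independently and $\ell$ vanishes when $a=b$,
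$$\mathbb EF(x)=\Phi(\rho_T)\le F_\Omega+2Z+4\gamma .$$
By Markov's inequality, it remains to show that $\mathbb EZ\le\gamma^2$.

*The supremum.* We use a standard consequence of Hoeffding's lemma. If each of $n$ quantities is an average of $m$ independent variables in $[-\Gamma,\Gamma]$, their largest deviation from their means has expectation at most $\Gamma\sqrt{2\log(2n)/m}$.

Independently of $\Omega$, draw indices $i_1,\dots,i_m$ uniformly from $\{1,\dots,M\}$ and points $b_1,\dots,b_m$ from $p$. Fix $\Omega$, a frame and $\rho$. Label each $\omega_{i_l}$ according to $\rho'$, and each $b_l$ by a draw from $\rho''$ conditioned on $b_l$. Mix the two resulting empirical measures with weights $1-\tau/T$ and $\tau/T$, and call the result $\tilde\rho$.

Each $U_{\tilde\rho}(a,u)$ is an average of $m$ independent variables in $[-\Gamma,\Gamma]$ with mean $U_\rho(a,u)$. So for every $a$,
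$$\mathbb E|\varphi_{\tilde\rho}(a)-\varphi_\rho(a)|\le\Gamma\sqrt{2\log(2q)/m}.$$
Whatever $\rho$ and the frame are, $\varphi_{\tilde\rho}$ belongs to a family of at most $Tq^{2m+1/\delta}$ functions determined by the points $\omega_{i_l}$ and $b_l$. Conditionally on these points and the indices, the other sketch points are still independent draws from $p$. Hence
$$\mathbb EZ\le2\Gamma\sqrt{\frac{2\log(2q)}m}+\frac{2\Gamma m}M+\Gamma\sqrt{\frac{2\log(2Tq^{2m+1/\delta})}M}.$$
Choose first $m$ and then $M$, both polynomial in $\Gamma$, $\log q$ and $1/\gamma$, to make this at most $\gamma^2$. ∎

The last lemma passes from bounded weights to bounded degrees. We first record a consequence of Cauchy–Schwarz, $\sigma\le\delta$ and (7). For any set $\mathcal P$ of pairs,
$$\langle\lambda_{ab}x_{ab}\mathbf 1_{\mathcal P}\rangle\le Q^\sigma(x)^{1/2}\big\langle(d_{ab}+\delta r_a)^\beta\mathbf 1_{\mathcal P}\big\rangle^{1/2},\qquad\text{so}\quad L(x)\le4Q^\sigma(x)^{1/2}. \tag{11}$$

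**Lemma 5.** *If $x_{ab}\le\Lambda(d_{ab}+r_a)$ for all $a,b$, then step 4 gives*
$$\mathbb EQ_{n_1}(x')\le(1+C\gamma)Q^\sigma(x)+C\gamma,\qquad\mathbb EL(x')\ge L(x)-C\gamma\,Q^\sigma(x)^{1/2}.$$

*Proof.* Write $a\sim b$ when $a$ and $b$ share a cell, and put $a'=\pi(a)$. If $a\sim c$, then $d_{ac}\le2\gamma s(r_a+r_c)$, which implies $d_{ac}\le5\gamma sr_a$. Therefore
$$|d_{a'b'}-d_{ab}|\le10\gamma s(d_{ab}+r_a),\qquad|r_{a'}-r_a|\le5\gamma sr_a. \tag{12}$$
Representatives of different cells are uniform and independent. Given the cells, any function $\Psi$ vanishing on the diagonal thus satisfies
$$\mathbb E\langle\Psi_{a'b'}\rangle=\langle\Psi_{ab}\mathbf 1_{a\not\sim b}\rangle. \tag{13}$$

*Linear term.* Since $s\le\delta$, (12) gives $\lambda_{ab}\ge(1-15\gamma)\lambda_{a'b'}$. By (13),
$$\mathbb EL(x')\ge(1-15\gamma)L(x)-\langle\lambda_{ab}x_{ab}\mathbf 1_{a\sim b}\rangle .$$
Pairs in the same cell satisfy $d_{ab}+\delta r_a<r_a$. By (7) and (11), the last term is at most $(7\delta Q^\sigma(x))^{1/2}$. The second claim follows from (11).

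For the energy, write $K=K_{n_1}$ and split the pairs according to $\xi_{ab}=d_{ab}/r_a$.

*Long pairs, $\xi_{ab}\ge s$.* By (12) and $\sigma\le\kappa s$, we have $d_{a'b'}+\sigma r_{a'}\le(1+21\gamma)d_{ab}$. Hence
$$K(a,b)\le d_{ab}^{-\alpha}\le(1+C\gamma)(d_{a'b'}+\sigma r_{a'})^{-\alpha}.$$
By (13), these pairs contribute at most $(1+C\gamma)Q^\sigma(x)$ in expectation.

For all other pairs, (12) gives $x'_{ab}\le2\Lambda r_a$. Put $\bar K_{ab}=r_a^\alpha K(a,b)$. Such a pair costs at most
$$4\Lambda^2r_a^\beta\,\bar K_{ab}\mathbf 1_{a\not\sim b},\qquad\text{where}\quad\operatorname{avg}_b\bar K_{ab}\le D,\quad\operatorname{avg}_ar_a^\beta\le6. \tag{14}$$

*Middle pairs, $\kappa s\le\xi_{ab}<s$.* A given pair is in this range for at most one value of $j$. The expected contribution is at most $24\Lambda^2D/J\le24\gamma$.

*Short pairs, $\xi_{ab}<\kappa s$.* Fix $s$ and $a$. Let $v(R)=\mu(B(a,Rr_a))$ and $v_0=v(\kappa s)$. We bound the separation probability by volume growth, as in [18]. With $\xi=\xi_{ab}$,
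$$B(a,(R-2\xi)r_a)\subseteq B(b,Rr_b)\subseteq B(a,(R+2\xi)r_a).$$
If the first point of the outer ball lies in the inner ball, then $a\sim b$. Given $R$, the separation probability is therefore at most
$$1-\frac{v(R-2\xi)}{v(R+2\xi)}\le\log v(R+2\xi)-\log v(R-2\xi).$$
Integrate over $R\in[\gamma s,2\gamma s]$. The two integrals cancel except on end intervals of length $4\xi$, and $\gamma s-2\xi\ge\kappa s$. We obtain
$$\mathbb P(a\not\sim b\mid s)\le\frac{4\xi_{ab}}{\gamma s}\log\frac1{v_0}. \tag{15}$$

The logarithm can be as large as $\log N$, but only when $a$ has very few short pairs. Indeed, $\bar K_{ab}\xi_{ab}^2\le\xi_{ab}^{2-\alpha}\le1$ on short pairs. The degree bound and Cauchy–Schwarz then give
$$\operatorname{avg}_b\bar K_{ab}\,\xi_{ab}\mathbf 1_{\xi_{ab}<\kappa s}\le\min\big(D\kappa s,\sqrt{Dv_0}\big)\le D\min(\kappa s,\sqrt{v_0}).$$
The function $\sqrt v\log(1/v)$ increases on $(0,e^{-2}]$. Considering the cases $v_0\le(\kappa s)^2$ and $v_0>(\kappa s)^2$, we get
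$$\min(\kappa s,\sqrt{v_0})\log\frac1{v_0}\le2\kappa s\log\frac1{\kappa s}\le2\kappa s(J+1)\log\frac1\kappa .$$
By (14) and (15), the short pairs contribute at most
$$C\frac{\Lambda^2D}{\gamma}\,\kappa J\log\frac1\kappa\le C\frac{\log J}{J^2}\le C\gamma. \qquad ∎$$

### Proof of Theorem 1

Take $M\ge\delta^{-3}$ as in Lemma 4. We have $\operatorname{Var}\nu(B_c)\le2\mu(B_c)/M$. By Chebyshev's inequality and a union bound, the first condition in (9) fails with probability at most $8/(M\delta^2)$. By (7) and Markov's inequality, the second fails with probability at most $7\gamma$. So with probability $1-C\gamma$, both (9) and the conclusion of Lemma 4 hold. Call such a sketch *good*, and fix one.

*Step 1.* Whenever $S_\Omega(y)>1$, the constant layout has stress less than $S_\Omega(y)$. Otherwise, the Gaussian map multiplies each distance by a variable $X$ with $\mathbb EX^2=1$ and $\mathbb EX^4=1+2/k_0$. From $X\ge(3X^2-X^4)/2$ we get $\mathbb EX\ge1-1/k_0$. The expected sketch stress thus grows by at most $2\gamma\langle y_{ab}d_{ab}^{1-\alpha}\rangle_\Omega\le12\gamma$. We may therefore assume that $k\le k_0$ and $S_\Omega(y)\le1$.

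*Steps 2 and 3.* Lemmas 3 and 4 give
$$\mathbb EF(x)\le S_\Omega(y)+C\gamma. \tag{16}$$
By Lemma 2, $x$ satisfies the hypothesis of Lemma 5.

*Steps 4 and 5.* Let $x''=A_nx'$ be given by Theorem 5. Since $d_{ab}+\delta r_a\ge\delta\max(r_a,r_b)$, we have $\lambda_{ab}\le\delta^{-1}\min(r_a^{1-\alpha},r_b^{1-\alpha})$. Using $r^{1-\alpha}=r^{\beta/2}r^{-\alpha/2}$, Cauchy–Schwarz and $\eta=\gamma\delta$, we get
$$L(x')-L(x'')\le\frac2\delta\operatorname{avg}_ar_a^{1-\alpha}\|x''_a-x'_a\|\le5\gamma\,Q_{n_1}(x')^{1/2}.$$
Since $\lambda_{ab}\le d_{ab}^{1-\alpha}$, formula (1) gives
$$S(x'')\le\langle w\rangle+Q(x'')-2L(x'')\le\langle w\rangle+(1+C\gamma)Q_{n_1}(x')-2L(x')+C\gamma .$$
By Lemma 5,
$$\mathbb E[S(x'')\mid x]\le F(x)+C\gamma\,(1+Q^\sigma(x)).$$
By (11), $Q^\sigma\le F+8(Q^\sigma)^{1/2}$, so $Q^\sigma\le2F+64$. Together with (16), this gives $\mathbb ES(x'')\le S_\Omega(y)+C\gamma$. The output is at least as good as $x''$, and $C\gamma\le\varepsilon$.

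*Running time.* The weights, radii, centers and cells take $O(N^2)$ operations. Step 1 takes $k\,\mathrm{poly}(M/\gamma)$, and step 2 takes $\mathrm{poly}(M/\gamma)$. In step 3 we update the table $U_{\rho_\tau}$ in $O(k_0qN^2)$ operations per round. Step 5 takes $O(n_1k_0N^2)$. ∎

### Proof of Theorem 2

On a good sketch, Theorem 1 gives $\mathrm{OPT}\le\mathrm{OPT}_\Omega+\varepsilon$. On any sketch, $\mathrm{OPT}-\mathrm{OPT}_\Omega\le1$. Hence $\mathbb E(\mathrm{OPT}-\mathrm{OPT}_\Omega)_+\le2\varepsilon$.

Restricting an optimal layout $x^*$ to the sketch gives $\mathbb E\,\mathrm{OPT}_\Omega\le\mathbb ES_\Omega(x^*)\le\mathrm{OPT}$. So $\mathbb E(\mathrm{OPT}_\Omega-\mathrm{OPT})_+\le2\varepsilon$ as well. ∎

### Proof of Theorem 3

Work in dimension $\min(k,k_0)$. Replace steps 1 and 2 by an exhaustive search for the frame and sketch labels that minimize $F_\Omega$. There are at most $q^{M+1/\delta}$ candidates, which gives the stated running time.

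Consider a good sketch. By the analysis of step 1, either $S_\Omega(x^*)>1$, or some layout $y$ in this dimension has $S_\Omega(y)\le S_\Omega(x^*)+12\gamma$. If $S_\Omega(x^*)>1$ or $S_\Omega(y)>1$, the constant layout has stress at most $S_\Omega(x^*)+12\gamma$. Otherwise Lemma 3 shows that the search finds $F_\Omega\le S_\Omega(y)+C\gamma$. Then (16) holds and the rest of the proof of Theorem 1 applies. In all cases, the expected stress of the output is at most $S_\Omega(x^*)+C\gamma$.

On other sketches the output has stress at most $1$. Its overall expected stress is thus at most $\mathrm{OPT}+C\gamma$. The excess over $\mathrm{OPT}$ is nonnegative, so Markov's inequality completes the proof once $C\gamma\le\varepsilon/10$. ∎

### Proof of Theorem 4

Let $V=\{1,\dots,N\}$. In both constructions, normalizing the unit of length changes stresses by a factor $1+o(1)$. When all distances equal $1$, the layout $x_a=2a/N$ on a line has stress $1/3+o(1)$.

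*Part 1.* For a pair $e$, let $d^e$ be the metric equal to $N^{-4}$ on $e$ and to $1$ on all other pairs. Placing the two points of $e$ together shows that $\mathrm{OPT}\le1/3+o(1)$. A successful output therefore has stress below $1/2$. By (1), it must place the points of $e$ within $2/N$ of each other.

Suppose that the algorithm reads at most $1/12$ of the pairs. Fix its random choices so that it succeeds on at least $2/3$ of the metrics $d^e$. Let $x$ be its output when every answer is $1$. It also outputs $x$ on $d^e$ for every pair $e$ not read in that run. So $x$ succeeds for at least $7/12$ of the pairs $e$, and all these pairs are within $2/N$ in $x$. Then $x$ has stress at least $7/12-o(1)$ on every $d^e$, a contradiction.

*Part 2.* Put $d_{a,a+1}=N^{-6}$, and let all other dissimilarities be $1$. A layout of stress at most $1$ has $x_{a,a+1}\le2N^{-2}$ for all $a$. Its diameter is then at most $2/N$, so $\mathrm{OPT}=1-o(1)$.

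With probability $1-o(1)$, a sketch of size $o(\sqrt N)$ contains no two consecutive points. On that event use $x_a=2a/N$, and otherwise use the constant layout, whose sketch stress is bounded. This gives $\mathbb E\,\mathrm{OPT}_\Omega\le1/3+o(1)$. ∎
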